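\documentclass[12pt]{amsart}
\usepackage{amssymb,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Rd}{\R^d}
\newcommand{\Rp}{\R_>}
\newcommand{\Sd}{\mathbb{S}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mPi}{\mathbf{\Pi}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\dist}{dist}
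\DeclareMathOperator{\pr}{pr}

\begin{document}

\title[A Choquet--Deny Theorem for Matrices]{A Choquet--Deny Theorem for Matrices
and Kesten's Renewal Theorem without Irreducibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\mPi_n$ be a product of $n$ independent invertible $d\times d$ matrices with
law $\mu$ and top Lyapunov exponent $\lambda>0$, and let $v$ be a vector that grows
at rate $\lambda$. We prove Blackwell's renewal theorem for $\log|\mPi_nv|$ under a
second logarithmic moment and a non-arithmeticity condition, without assuming
irreducibility, proximality or positivity. The condition concerns only factors on
which the matrices act as similarities. It excludes periodicity and a second,
logarithmic obstruction. Examples show that neither part can be dropped and that no
moment of lower order suffices. The proof rests on a study of the extremal solutions
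of $\mu*m=m$ on $\Rd\setminus\{0\}$. For aperiodic laws that are invertible and
irreducible, or nonnegative, this also gives a version of Deny's theorem for
solutions finite at infinity, with no moment assumption.
\end{abstract}

\maketitle

\section{Introduction}

Let $d\ge1$. We write $|\cdot|$ for the euclidean norm on $\Rd$, $\|\cdot\|$ for
operator norms, $\Sd$ for the unit sphere and $\Rp=(0,\infty)$. The map
$(u,s)\mapsto e^su$ identifies $\Sd\times\R$ with $\Rd\setminus\{0\}$. Let
$\mA,\mA_1,\mA_2,\dots$ be independent identically distributed (iid) matrices with
law $\mu$ on $GL(d,\R)$, and put $\mPi_n=\mA_n\cdots\mA_1$. Then
$(\mPi_nv)_{n\ge0}$ is a Markov chain on $\Rd\setminus\{0\}$. Its invariant Radon
measures are the solutions of
\begin{equation}\label{eq:CD}
\mu*m=m .
\end{equation}

Our aim is to solve this equation far enough to obtain the renewal theorem for
$\log|\mPi_nv|$, without the usual assumptions on the action of the matrices. For
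$d=1$, the bounded solutions were found by Choquet and Deny \cite{CD} and the
unbounded ones by Deny \cite{Deny}. Blackwell's theorem follows from the first
result, see \cite[Chapter XI]{Feller}.

For $d>1$, Kesten \cite{K73,K74} proved the renewal theorem for nonnegative
matrices. It rests on a Choquet--Deny lemma for equicontinuous harmonic functions.
Mentemeier \cite{M} gave a short proof of this lemma, in which Perron--Frobenius
eigenvalues produce the radial periods; that note is our starting point. Guivarc'h
and Le Page \cite[Theorem B]{GL} proved the renewal theorem for strongly irreducible
and proximal laws with a logarithmic moment. Recently, Barrientos and Malicet
\cite{BM} removed irreducibility, assuming a simple top Lyapunov exponent, an
exponential moment and non-arithmeticity. Grama, Quint and Xiao \cite{GQX} removed
proximality from the local limit theorem for $\log\|\mPi_n\|$, keeping strong
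irreducibility. These results leave open the case where several irreducible blocks
share the top exponent. The chain of directions then need not contract, and it may
have many stationary laws, see \cite{AS2}.

We therefore work with measures instead of functions, and return to Deny's argument:
an extremal solution dominates its own translates, so it is proportional to them. For
matrices this breaks down, because the translate of a solution by a matrix $w$ is in
general not a solution. We repair it by inserting $w$ in the remote past of the
chain, for all $w$ at once. The result depends \emph{linearly} on $w$. A dimension
count then produces a group $H$ of symmetries of a lift of the solution, and a linear
map that sends the semigroup generated by $\mu$ into $H\cup\{0\}$. What remains is
the algebraic question of when $H$ must contain all dilations.

\section{Statement of Results}

Put $\ell(a)=\log\max(\|a\|,\|a^{-1}\|)$. Except in Theorem \ref{thm:deny} and its
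proof, we assume that
\[
\E\,\ell(\mA)<\infty\qquad\text{and}\qquad
\lambda:=\lim_{n\to\infty}\tfrac1n\E\log\|\mPi_n\|>0 .
\]
Let $\Gamma$ be the closed subsemigroup of $GL(d,\R)$ generated by $\supp\mu$ and the
identity $I$. We use the following result of Furstenberg--Kifer and Hennion.

\begin{prop}[\cite{FK,H}]\label{prop:FK}
There is a proper $\Gamma$-invariant subspace $W$, possibly $\{0\}$, on which the top
Lyapunov exponent is less than $\lambda$, such that for every $x\notin W$
\[
\lim_{n\to\infty}\tfrac1n\log|\mPi_nx|
=\lim_{n\to\infty}\tfrac1n\log\dist(\mPi_nx,W)=\lambda\qquad\text{a.s.}
\]
\end{prop}

The Zariski closure $G$ of $\Gamma$ in $GL(d,\R)$ is a group. Let $G^0$ be its
Zariski identity component, $\Gamma_0=\Gamma\cap G^0$, and
$\tau=\min\{n\ge1:\mPi_n\in\Gamma_0\}$. Since $G/G^0$ is finite, $\E\tau<\infty$.

\begin{defin}
A \emph{similarity factor} is a homomorphism $g\mapsto e^{\xi(g)}o(g)$ on
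$\Gamma_0$, with $\xi(g)\in\R$ and $o(g)\in O(k)$ for some $k\ge1$, whose entries
are linear functions of the entries of $g$. It is \emph{dominant} if
$\E\,\xi(\mPi_\tau)=\lambda\,\E\tau$. We say that $\mu$ satisfies condition $(N)$ if,
for every dominant similarity factor,
\begin{enumerate}
\item[(N1)] the closed group generated by its values contains $\Rp I$, and
\item[(N2)] the map $g\mapsto\xi(g)e^{\xi(g)}o(g)$ on $\Gamma_0$ is not the
restriction of a linear map.
\end{enumerate}
\end{defin}

A similarity factor is a module over the algebra spanned by $\Gamma_0$. Its
irreducible summands are therefore among the irreducible diagonal blocks of
$\Gamma_0$. So $(N)$ holds automatically unless one of these blocks consists of
similarities and has top growth rate. If the matrices are upper triangular with
positive diagonal, then $\Gamma_0=\Gamma$, and $(N)$ says the following: whenever
$\E\log\mA_{ii}=\lambda$, the variable $\log\mA_{ii}$ is non-arithmetic, and
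$g_{ii}\log g_{ii}$ is not a linear function of $g\in\Gamma$.

For $v\ne0$, let $U_t=\sum_{n\ge0}\Prob(e^{-t}\mPi_nv\in\cdot\,)$ be the rescaled
renewal measure. Here is the main result.

\begin{thm}\label{thm:main}
Let $\mu$ satisfy $(N)$, and assume that $\E\,\ell(\mA)^2<\infty$ or that
$W=\{0\}$. Then for every $v\notin W$ and $h>0$,
\begin{equation}\label{eq:blackwell}
\lim_{t\to\infty}\sum_{n\ge0}\Prob\bigl(\log|\mPi_nv|\in[t,t+h]\bigr)=\frac h\lambda .
\end{equation}
More precisely, $(U_t)$ is vaguely relatively compact on $\Rd\setminus\{0\}$, and
every limit point as $t\to\infty$ equals $\lambda^{-1}\nu\otimes ds$ for some
stationary probability measure $\nu$ on $\Sd$.
\end{thm}

The second statement gives \eqref{eq:blackwell} for every norm on $\Rd$. Applied to
the action on $d\times d$ matrices with $v=I$, it gives \eqref{eq:blackwell} for
$\log\|\mPi_n\|$. We do not claim that $\nu$ is the same for all limit points.

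If $\Gamma$ is strongly irreducible, then $\Gamma_0$ is irreducible and $W=\{0\}$.
Hence proximality is not needed, even under a first moment:

\begin{cor}
If $\Gamma$ is strongly irreducible and not relatively compact in $PGL(d,\R)$, then
\eqref{eq:blackwell} holds for every $v\ne0$.
\end{cor}

The case $d=1$ shows that (N1) cannot be dropped. Condition (N2) has no
one-dimensional counterpart, but it cannot be dropped either, even under an
exponential moment (Example \ref{ex:log}). If $W\ne\{0\}$, moments of all orders
$p<2$ do not suffice (Example \ref{ex:moment}).

Theorem \ref{thm:main} is derived from the following Choquet--Deny theorem.

\begin{thm}\label{thm:CD}
Let $\mu$ satisfy $(N)$ and let $W=\{0\}$. Then every solution of \eqref{eq:CD} with
$\sup_t m\{t\le\log|x|\le t+1\}<\infty$ has the form $\nu\otimes ds$.
\end{thm}

The same method applies to unbounded solutions. Call $m$ \emph{finite at infinity} if
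$m\{|x|>r\}<\infty$ for all $r>0$. Mass that a singular matrix sends to the origin is
discarded in \eqref{eq:CD}.

\begin{thm}\label{thm:deny}
Let $\mu$ be a finite measure on real $d\times d$ matrices, with no moment
assumption, and let $m$ be a solution of \eqref{eq:CD} that is finite at infinity.
Assume one of the following:
\begin{enumerate}[(a)]
\item $\mu$ is carried by $GL(d,\R)$, $\Gamma$ is irreducible, and every similarity
factor satisfies \textup{(N1)};
\item $\mu$ is carried by nonnegative matrices, $m$ is carried by $[0,\infty)^d$, and
the Perron--Frobenius eigenvalues of the strictly positive matrices in the closed
semigroup generated by $\supp\mu$ generate a dense subgroup of $\Rp$.
\end{enumerate}
Then $m$ is a mixture of solutions of the form $\nu\otimes e^{-\alpha s}ds$ with
$\alpha>0$.
\end{thm}

The assumption on $\mu$ in (b) follows from condition $(C)$ of \cite{M}. The
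homogeneous solutions are studied in \cite{GL}; the point here is that homogeneity is
forced. Some growth restriction is needed: if $\mu$ is a probability measure on
$SL(d,\Z)$, then the counting measure on $\Z^d\setminus\{0\}$ is a solution.

The paper is arranged as follows. Section \ref{sec:N} contains the algebra. Section
\ref{sec:ext} constructs the symmetry group of an extremal solution. Theorems
\ref{thm:CD} and \ref{thm:main} are proved in Sections \ref{sec:CD} and
\ref{sec:main}. The examples follow in Section \ref{sec:ex}, and Theorem
\ref{thm:deny} is proved in Section \ref{sec:deny}. Throughout, $\cA$ is the linear
span of $\Gamma$, which is an algebra, and $C$ denotes constants that may change from
line to line.

\section{Implications of Condition $(N)$}\label{sec:N}

For strongly irreducible proximal semigroups in dimension $d>1$, the logarithms of
the moduli of the dominant eigenvalues generate a dense subgroup of $\R$, see
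\cite{B,GU}. This section provides a substitute for arbitrary $\Gamma$. By an
\emph{exponential polynomial with bases in $Z$} we mean a sequence
$\sum_{z\in Z}q_z(n)z^n$, $n\ge0$, where the $q_z$ are complex polynomials.

\begin{lem}\label{lem:exp}
Let $Z\subset\C\setminus\{0\}$ be finite. Let $\varphi(x)=\log x$, or
$\varphi(x)=x^{i\omega}$ with $\omega\in\R\setminus\{0\}$. There is an integer
$M\ge1$ with the following property. If $P\ge0$ and $p_0,\dots,p_J$ are exponential
polynomials with bases in $Z$, and
\begin{equation}\label{eq:rel}
\sum_jp_jP^{-j/2}=\varphi(P)\qquad\text{wherever }P>0,
\end{equation}
then there is $z\in Z$ with $P(Mn)=|z|^{Mn}P(0)$ for all $n\ge0$.
\end{lem}

\begin{proof}
Put $\omega=0$ in the first case. Choose $M$ such that the $M$-th power $\zeta_0$ of
$(z/|z|,|z|^{i\omega})_{z\in Z}$ topologically generates a connected torus
$\mathbb T$. Then $P(Mn)=F(n,\zeta_0^n)$ and $p_j(Mn)=F_j(n,\zeta_0^n)$. Here $F$ and
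$F_j$ are finite sums of terms $r^tt^lf(\zeta)$, with $r=|z|^M$ for some $z\in Z$ and
$f$ a trigonometric polynomial on $\mathbb T$. We may assume that $F$ is real and not
identically zero.

Let $r^tt^lf(\zeta)$ be the leading term of $F$ as $t\to\infty$. Since $P\ge0$, we
have $f\ge0$. So there is a set $(t_0,\infty)\times B$, with $B\subset\mathbb T$ an
open coordinate box, on which $F=r^tt^l\tilde F$ with $\log\tilde F$ bounded. Call
sets of this shape \emph{strips}. Each strip contains $(n,\zeta_0^n)$ for an infinite
set of $n$ with bounded gaps. Let $\gamma$ be the character of $\mathbb T$ with
$\gamma(\zeta_0)=r^{i\omega}$. In the two cases, put
\[
S=\sum_jF_jF^{-j/2}-\log F,\qquad\text{resp.}\qquad
S=\gamma^{-1}\tilde F^{-i\omega}\sum_jF_jF^{-j/2}.
\]
By \eqref{eq:rel}, $S(n,\zeta_0^n)$ equals $0$, resp.\ $n^{i\omega l}$, at these
points.

The real and imaginary parts of $S$ are definable in the structure
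$\R_{\mathrm{an},\exp}$, which is o-minimal \cite{DM}. By cell decomposition, a
definable real function on a strip has constant sign ($+$, $-$ or $0$) on a smaller
strip. In the second case, apply this to $\operatorname{Re}S$. It follows that $l=0$,
since otherwise $\cos(\omega l\log n)$ changes sign infinitely often along any set
with bounded gaps. Now apply it to $|S|$, resp.\ $|S-1|$. We find a strip on which
\[
\sum_jF_jF^{-j/2}=\log F,\qquad\text{resp.}\qquad
\sum_jF_jF^{-j/2}=\gamma\,r^{-i\omega t}F^{i\omega}.
\]

Lift $\mathbb T$ to $\R^q$. Then $F$, $F_j$ and $\gamma r^{-i\omega t}$ extend to
entire functions on $\C^{1+q}$. Suppose that $F$ has a complex zero. In the complex
line joining it to a point of the strip, continue the identity along a loop that
winds twice around this zero and around no other. The left side returns to its
initial germ, but the right side does not. Hence $F$ has no zeros. Being of
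exponential type, it is the exponential of an affine function. It is real on
$\R^{1+q}$ and periodic in the last $q$ variables, so $F=cr^t$.
\end{proof}

Let $E$ be a real vector space of dimension $k$, and write $\rho(T)$ for the spectral
radius of $T$. Call a closed subgroup $H\subset GL(E)$ \emph{isotropic} if
$\rho(T)=|\det T|^{1/k}$ on $H$ and the homomorphism $\rho:H\to\Rp$ is a proper map.

\begin{prop}\label{prop:alg}
Let $H$ be isotropic with $\Rp I\not\subset H$. Let $\theta:\cA\to\End(E)$ be linear,
with $\{0\}\ne\theta(\Gamma_0)\subset H\cup\{0\}$. Then there is a similarity factor
$e^\xi o$ that violates \textup{(N1)} or \textup{(N2)} and satisfies
\begin{equation}\label{eq:growth}
\|\theta(w)\|\le Ce^{\xi(w)}(1+|\xi(w)|)^k,\qquad w\in\Gamma_0 .
\end{equation}
If $\|T\|\|T^{-1}\|$ is bounded on $H$, the factor violates \textup{(N1)}.
\end{prop}

\begin{proof}
\emph{Step 1: the shape of $H$.} The kernel $K$ of $\rho$ is compact, and
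$\log\rho(H)$ is a closed subgroup of $\R$. On this subgroup there is a continuous
homomorphism $s\mapsto T_s\in H$ with $\rho(T_s)=e^s$. Its Jordan decomposition is
$T_s=e^s\kappa_se^{sN}$, where $N$ is nilpotent and $(\kappa_s)$ is a bounded group
commuting with $N$. If $H=K$, we take $N=0$.

Compact linear groups are algebraic, so the normalizer of $K$ is algebraic. It
therefore contains the $\kappa_s$ and all $e^{sN}$, $s\in\R$. For $\kappa\in K$, the
polynomial $s\mapsto e^{sN}\kappa e^{-sN}$ is bounded, hence constant. Thus $N$
commutes with the compact group $K'$ topologically generated by $K$ and the
$\kappa_s$. The quotient $K'/K$ is abelian, and
\begin{equation}\label{eq:normal}
T=\rho(T)\,\kappa(T)\,e^{N\log\rho(T)}\quad\text{with }\kappa(T)\in K',
\qquad T\in H.
\end{equation}
If $\|T\|\|T^{-1}\|$ is bounded on $H$, then $N=0$.

Fix a $K'$-invariant scalar product and a unit vector $y\in\ker N$. The polynomial
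$P(w)=|\theta(w)y|^2$ equals $\rho(\theta(w))^2$ on $\Gamma_0$. If $N\ne0$, we choose
$y=Ny'$ with $y'\perp\ker N$. Writing $\pr$ for the orthogonal projection onto
$\ker N$, we then have
\begin{equation}\label{eq:log}
\pr Ty'=\log\rho(T)\,Ty,\qquad\text{so}\qquad
\langle Ty',Ty\rangle=\rho(T)^2\log\rho(T)\qquad(T\in H).
\end{equation}
If $N=0$, then $H$ is a closed normal subgroup of $\Rp\times K'$ with abelian
quotient. Some character of the quotient is nontrivial on $\Rp$. Hence there are
$\omega\ne0$ and a character $\psi$ of $K'$ with
$\psi(T/\rho(T))=\rho(T)^{2i\omega}$ on $H$. Like every continuous character of a
compact linear group, $\psi$ is the restriction of a polynomial.

In both cases, a relation \eqref{eq:rel} holds on $\Gamma_0$, with polynomials $p_j$.

\emph{Step 2: the homomorphism $\xi$.} Let $g\in\Gamma_0$. For $a,b\in\Gamma_0$, the
sequences $P(ag^nb)$ and $p_j(ag^nb)$ are exponential polynomials, with bases in a
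finite set that does not depend on $a,b$. By Lemma \ref{lem:exp}, there is $M$ such
that $P(ag^Mb)=rP(ab)$, where $r=r(a,b)>0$ takes finitely many values. The set
$\Gamma_0\times\Gamma_0$ is Zariski dense in the irreducible variety $G^0\times G^0$.
So a single $r$ works for all $a,b\in G^0$.

Let $\cB$ be the finite-dimensional space spanned by the two-sided translates of $P$
on $G^0$, and let $\pi$ be the representation of $G^0$ on $\cB$ by right translation.
We have shown that $\pi(g)^M$ is a positive scalar. Define $\xi$ by
$e^{2\xi}=|\det\pi|^{1/\dim\cB}$. The operators $e^{-2\xi(g)}\pi(g)$, $g\in\Gamma_0$,
have finite order, so they form a periodic group. By Schur's theorem
\cite[\S36]{CR}, a periodic group of complex matrices is conjugate to a unitary one.
Consequently
\begin{equation}\label{eq:Pbound}
P\le Ce^{2\xi}\quad\text{on the group $\Delta$ generated by $\Gamma_0$}.
\end{equation}
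Together with \eqref{eq:normal}, this gives \eqref{eq:growth}.

Let $\cL$ be the space of functions on $\Delta$ that are $e^{-\xi}$ times a linear
form, and let $\cL_0$ consist of the bounded ones. Suppose that $\cL'\subset\cL_0$ is
a nonzero subspace, invariant under left and right translation by $\Gamma_0$. Right
translation preserves the supremum norm, so in a suitable basis of $\cL'$ it is an
orthogonal representation $o$. Evaluations at points of $\Gamma_0$ span the dual of
$\cL'$, so the entries of $o$ span $\cL'$. Thus $e^\xi o$ is a similarity factor. By
\eqref{eq:Pbound}, the entries of $e^{-\xi}\theta y$ lie in $\cL_0$, so
$\cL_0\ne\{0\}$. From now on, $\sigma=e^\xi o$ is the factor given by $\cL'=\cL_0$,
and $O$ is the closure of $o(\Gamma_0)$, a compact group.

\emph{Step 3: the case $N=0$.} The identity $|\theta(w)u|^2=P(w)|u|^2$ extends from
$\Gamma_0$ to $G^0$. So all entries of $e^{-\xi}\theta$ lie in $\cL_0$, and
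$\theta=\Lambda\circ\sigma$ on $\Gamma_0$ for a linear map $\Lambda$.

For $g,w\in\Gamma_0$ we have
$\sigma(g)\sigma(w)^{-1}=\lim\sigma(w^n)^{-1}\sigma(gw^{n-1})$ along any sequence
with $o(w)^n\to I$. Hence the closure of $\sigma(\Gamma_0)^{-1}\sigma(\Gamma_0)$ is a
group. Suppose that $\sigma$ satisfies (N1), and let $r>0$. There are
$w_i,w_i'\in\Gamma_0$ with $\sigma(w_i)^{-1}\sigma(w_i')\to rI$ and
$o(w_i)\to\zeta\in O$. Choose $a\in\Gamma_0$ with $T=\Lambda(\sigma(a)\zeta)\ne0$.
Then
\[
e^{-\xi(w_i)}\theta(aw_i)\to T,\qquad e^{-\xi(w_i)}\theta(aw_i')\to rT .
\]
As a nonzero limit of similarities, $T$ is invertible. So
$rI=\lim\theta(aw_i)^{-1}\theta(aw_i')$ lies in $H$. This contradicts
$\Rp I\not\subset H$, and (N1) fails.

\emph{Step 4: the case $N\ne0$.} Write $f=e^{-\xi}\theta y=\Lambda\circ o$ with
$\Lambda$ linear. By \eqref{eq:log}, with $0\log0=0$,
\begin{equation}\label{eq:flog}
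e^{-\xi}\pr\theta y'=\xi f+f\log|f|\qquad\text{on }\Gamma_0 .
\end{equation}
So the right translates of $f\log|f|$ span a finite-dimensional space. By density,
the same holds for the continuous function $\Lambda\log|\Lambda|$ on $O$. For
$\zeta',\zeta\in O$, the entries of $\Lambda$ and $\Lambda\log|\Lambda|$ along
$\zeta'\zeta^n$ are thus exponential polynomials with bases of modulus one. Apply
Lemma \ref{lem:exp} to $|\Lambda|^2$, with
$p_2=2\langle\Lambda\log|\Lambda|,\Lambda\rangle$ and all other $p_j=0$. It gives
$|\Lambda(\zeta'\zeta^{Mn})|=|\Lambda(\zeta')|$ for some $M$ and all $n$. Taking for
$\zeta$ topological generators of maximal tori, we see that $|\Lambda|$ is constant
on each component of $O$.

The regular function $P^{2\dim\cB}/(\det\pi)^2$ on $G^0$ equals $|f|^{4\dim\cB}$ on
$\Gamma_0$, where it takes finitely many values. Hence $|f|$ is a nonzero constant.
Let $\cL'$ consist of those $f'\in\cL_0$ for which $\xi f'$ agrees on $\Gamma_0$ with
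an element of $\cL$. This space is invariant under left and right translation by
$\Gamma_0$. By \eqref{eq:flog}, it contains the entries of $f$. The factor given by
$\cL'$ violates (N2).
\end{proof}

\begin{cor}\label{cor:alg}
Assume $(N)$. Let $H$ be isotropic and let $\theta:\cA\to\End(E)$ be linear with
$\theta(\Gamma)\subset H\cup\{0\}$. If the norm of the linear map
$w\mapsto\theta(w\mPi_n)$ grows a.s.\ at exponential rate at least $\lambda$, then
$\Rp I\subset H$.
\end{cor}

\begin{proof}
Suppose not. Let $a$ run through a basis of $\cA$ contained in $\Gamma$, and apply
Proposition \ref{prop:alg} to those maps $\theta(a\,\cdot)$ that do not vanish on
$\Gamma_0$. Let $\xi_a$ be the resulting homomorphisms. Along the times with
$\mPi_n\in\Gamma_0$, the law of large numbers gives
$\xi_a(\mPi_n)/n\to\E\,\xi_a(\mPi_\tau)/\E\tau$. These limits are at most $\lambda$,
because $e^{\xi_a(g)}\le C\|g\|$. By \eqref{eq:growth}, one of them equals $\lambda$.
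That factor is dominant, contrary to $(N)$.
\end{proof}

\section{Extremal Solutions}\label{sec:ext}

For a finite-dimensional normed space $E$, let $X_E=\Hom(E,\Rd)$ with the operator
norm, so that $\Rd=X_\R$. Matrices act on $X_E$ by left multiplication. Put
$s(\Phi)=\log\|\Phi\|$, and call the sets $\{t\le s\le t+1\}$ \emph{shells}.

Measures on $X_E$ live on $X_E\setminus\{0\}$, and mass mapped to $0$ is always
discarded. A \emph{solution} is a Radon measure $Q$ with $\mu*Q=Q$. For linear
$T:E'\to E$, we write $QT$ for the image of $Q$ under $\Phi\mapsto\Phi T$. It
satisfies the same equation, though it need not be Radon. For $u\in E$, the measure
$Qu$ on $\Rd$ is defined in the same way.

We treat two settings together.
\begin{enumerate}
\item[(B)] The standing assumptions hold and $W=\{0\}$. A family of measures is
\emph{tight} if the masses of all shells are uniformly bounded.
\item[(F)] $\mu$ is a finite measure on arbitrary matrices; if it charges singular
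matrices, $\Gamma$ is closed in the space of all matrices. A family is \emph{tight}
if, for each $r>0$, the masses $Q\{\|\Phi\|>r\}$ are bounded and
\[
Q\{\|\Phi\|>1/\eps\}+(\mu\otimes Q)\{(a,\Phi):\|\Phi\|<\eps,\ \|a\Phi\|>r\}\to0
\]
uniformly as $\eps\to0$.
\end{enumerate}
Tight families are vaguely relatively compact, and $Q\mapsto\mu*Q$ is vaguely
continuous along tight sequences. In (B) this follows by dominated convergence, since
$\int|f(a\Phi)|\,Q(d\Phi)\le C(1+\ell(a))$ for compactly supported continuous $f$. In
(F), the function $\int f(a\Phi)\,\mu(da)$ is bounded and continuous, and its
integrals near $0$ and $\infty$ are uniformly small.

A solution is \emph{admissible} if it forms a tight family by itself. In (F) this
means that it is finite at infinity. A nonzero admissible solution $Q$ is
\emph{extremal} if every solution $Q'\le Q$ is a multiple of $Q$.

We shall use the following remark three times. Consider a convex cone of admissible
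solutions that contains all solutions dominated by its members. Let $c$ be additive
and positively homogeneous on this cone, and strictly positive on its nonzero
elements. Then
\begin{equation}\label{eq:cap}
\text{every nonzero extreme point of $\{c\le1\}$ is extremal.}
\end{equation}
Indeed, if $Q=Q_1+Q_2$ with nonzero solutions $Q_i$, then $Q$ is a convex combination
of the measures $c(Q)Q_i/c(Q_i)$.

\begin{lem}\label{lem:kernel}
Let $Q$ be extremal on $X_E$. There is a subspace $E_0\subset E$ with
$\ker\Phi\supset E_0$ for $Q$-a.e.\ $\Phi$, and with equality on a set of positive
measure. In setting \textup{(B)}, equality holds a.e.
\end{lem}

\begin{proof}
Let $r$ be the largest rank charged by $Q$. For a Borel set $S$ of subspaces, let
$Q_S$ be the restriction of $Q$ to the maps of rank $r$ with kernel in $S$. Left
multiplication either preserves the kernel or enlarges it and lowers the rank. So the
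rank $r$ part of $\mu^{*n}*Q_S$ is $Q_S$ for every $n$. In particular
$\mu*Q_S\ge Q_S$, and $\mu^{*n}*Q_S$ increases to a solution below $Q$. This solution
is a multiple of $Q$. Therefore $Q_S$ is either zero or the whole rank $r$ part of
$Q$.

It follows that the kernel has an a.e.\ constant value $E_0$ on that part. For
$S=\{E_0\}$ we get $Q=\lim\mu^{*n}*Q_S$, which proves all assertions.
\end{proof}

Fix an extremal solution $m$ on $\Rd$. A \emph{frame} for $m$ is a pair $(E,Q)$ such
that
\begin{itemize}
\item $Q$ is an extremal solution on $X_E$ that charges the injective maps, and
\item the vectors $u$ with $Qu\in\Rp\,m$ span $E$.
\end{itemize}
The pair $(\R,m)$ is a frame, and every frame has $\dim E\le d$. \emph{Fix a frame
$(E,Q)$ with $\dim E$ maximal.} Its symmetry group
\[
H=\{T\in GL(E):QT=\chi(T)Q\text{ for some }\chi(T)>0\}
\]
is closed, and $\chi$ is a continuous homomorphism.

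We now insert a matrix in the past. Identify $Y=X_{\cA\otimes E}$ with the space of
linear maps $\Psi:\cA\to X_E$, $w\mapsto\Psi_w$, normed by
$\|\Psi\|=\sup_{\|w\|\le1}\|\Psi_w\|$. For a measure $R$ on $Y$, let $R_w$ be its
image under $\Psi\mapsto\Psi_w$. Put $\tilde\mu=\sum_{n\ge0}2^{-n-1}\mu^{*n}$, whose
support is $\Gamma$, and
\[
\cD=\Bigl\{R:\int R_w\,\tilde\mu(dw)\le Q\Bigr\},\qquad
\cK=\{R\in\cD:\mu*R=R\}.
\]
Define $\hat\Phi\in Y$ by $\hat\Phi_w=w\Phi$. Let $\hat Q$ be the image of $Q$ under
$\Phi\mapsto\hat\Phi$, and set
\[
R^{(n)}=\frac1n\sum_{j<n}\mu^{*j}*\hat Q .
\]

\begin{prop}\label{prop:ext}
The set $\cD$ is tight and contains all $R^{(n)}$. The set $\cK$ is convex and
vaguely compact, and it contains every limit point $R^\infty$ of $(R^{(n)})$.

Every nonzero extreme point of $\cK$ is a positive multiple of the image of $Q$ under
a map $\Phi\mapsto(\Phi\theta(w))_{w\in\cA}$, where $\theta:\cA\to\End(E)$ is linear
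and nonzero, and
\[
\theta(w)\in H\cup\{0\}\qquad\text{for $\tilde\mu$-a.e. }w .
\]
\end{prop}

\begin{proof}
The support of $\tilde\mu$ spans $\cA$. By compactness of the unit sphere of $Y$,
there is $\delta>0$ with
\[
\tilde\mu\{w:\|w\|\le1/\delta,\ \|\Psi_w\|\ge\delta\|\Psi\|\}\ge\delta
\qquad\text{for all }\Psi\in Y .
\]
Apply this to $\Psi$ and to $a\Psi$. For $R\in\cD$ and $0<r\le r'\le\infty$ we obtain
\begin{align*}
\delta\,R\{r\le\|\Psi\|\le r'\}&\le Q\{\delta r\le\|\Phi\|\le r'/\delta\},\\
\delta\,(\mu\otimes R)\{\|\Psi\|<\eps,\ \|a\Psi\|>r\}
&\le(\mu\otimes Q)\{\|\Phi\|<\eps/\delta,\ \|a\Phi\|>\delta r\}.
\end{align*}
So $\cD$ is tight in both settings. It is closed by lower semicontinuity, and hence
$\cK$ is compact. Moreover,
\[
\int(\mu^{*j}*\hat Q)_w\,\tilde\mu(dw)=\mu^{*j}*\tilde\mu*Q=Q .
\]
Thus $\mu^{*j}*\hat Q\in\cD$ for all $j$. It follows that
$\mu*R^{(n)}-R^{(n)}\to0$ vaguely, and $R^\infty\in\cK$.

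For $R\in\cK$, the solution $\int R_w\,\tilde\mu(dw)$ equals $c(R)Q$ for a number
$c(R)\le1$, which is positive if $R\ne0$. Let $R\ne0$ be an extreme point of $\cK$.
By \eqref{eq:cap}, $R$ is extremal. For every Borel set $B$, the solution
$\int_BR_w\,\tilde\mu(dw)$ is a multiple of $Q$. Testing against countably many
functions, we get
\begin{equation}\label{eq:marg}
R_w=c_wQ\quad\text{with }c_w\in[0,\infty),\qquad\text{for $\tilde\mu$-a.e. }w .
\end{equation}

Let $E'$ be the quotient of $\cA\otimes E$ by the subspace that Lemma
\ref{lem:kernel} assigns to $R$. We regard $R$ as an extremal solution on $X_{E'}$
that charges the injective maps. Define $\theta'(w):E\to E'$ by $u\mapsto w\otimes u$,
so that $R\,\theta'(w)=R_w$. Let $w$ satisfy \eqref{eq:marg}. If $c_w=0$, then
$\theta'(w)=0$, since $R$ charges the injective maps. If $c_w>0$, then $\theta'(w)$
is injective, since $Q$ charges the injective maps.

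The matrices satisfying \eqref{eq:marg} span $\cA$. So $E'$ is spanned by the vectors
$u'=\theta'(w)u$ with $c_w>0$ and $Qu\in\Rp\,m$. For these,
$Ru'=c_w\,Qu\in\Rp\,m$. Hence $(E',R)$ is a frame for $m$, and
$\dim E'\le\dim E$ by maximality. Thus $\theta'(w)$ is bijective whenever $c_w>0$.
Fix one such matrix $w_0$, and put $\theta(w)=\theta'(w_0)^{-1}\theta'(w)$. Then
$\Psi_w=\Psi_{w_0}\theta(w)$ for $R$-a.e.\ $\Psi$, and
$Q\,\theta(w)=(c_w/c_{w_0})Q$ for a.e.\ $w$.
\end{proof}

\section{Proof of the Choquet--Deny Theorem}\label{sec:CD}

We work in setting (B). In order to apply Corollary \ref{cor:alg}, we must show that
$H$ is isotropic and that $\theta$ can be chosen with growth rate $\lambda$. Write
$L_n=\ell(\mA_1)+\dots+\ell(\mA_n)$.

\begin{lem}\label{lem:LLN}
Uniformly in $\Phi\in X_E$ with $\|\Phi\|=1$, we have
$\frac1n\E\,s(\mPi_n\Phi)\to\lambda$ and, for every $\eps>0$,
\begin{equation}\label{eq:LLN}
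\lim_{n_0\to\infty}\Prob\bigl(|s(\mPi_n\Phi)-\lambda n|>\eps n
\text{ for some }n\ge n_0\bigr)=0 .
\end{equation}
There is $C_0$ such that for all $\Phi\ne0$, all $n\le\infty$ and all Borel subsets
$B$ of a shell,
\begin{equation}\label{eq:hit}
\sum_{j<n}\Prob(\mPi_j\Phi\in B)\le C_0\,\Prob(\mPi_j\Phi\in B\text{ for some }j<n).
\end{equation}
\end{lem}

\begin{proof}
We have $|\mPi_nx|\le\|\mPi_n\Phi\|\le\|\mPi_n\|$ for a unit vector $x$ depending
only on $\Phi$. So for the first two claims it suffices to prove lower bounds for
vectors. For each $x$, Proposition \ref{prop:FK} and uniform integrability give
$\frac1n\E\log|\mPi_nx|\to\lambda$. Thus the continuous function
$x\mapsto\E\log|\mA x|$ has integral $\lambda$ under every stationary probability
measure on $\Sd$. For any $x_n\in\Sd$, the number $\frac1n\E\log|\mPi_nx_n|$ is the
integral of this function against an average whose limit points are stationary. Hence
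the convergence is uniform.

For large $b$, the increments of $(\log|\mPi_{bj}x|)_j$ therefore have conditional
means at least $b(\lambda-\eps/2)$. They are dominated by iid copies of $L_b$.
Truncate them where these copies exceed a large constant. Azuma's inequality for the
truncated part and the strong law for the dominating variables give \eqref{eq:LLN}.

In particular, for some $n_0$, the chain started in a shell has probability at least
$1/2$ of not visiting it at any time $n\ge n_0$. The strong Markov property gives
\eqref{eq:hit} with $C_0=2n_0$.
\end{proof}

Call a continuous function $F$ on $X_E$ a \emph{cutoff} if it is $0$ near the origin
and $1$ near infinity. The \emph{flux} of a measure $Q$ with bounded shell masses is
\[
J(Q)=\int\E\bigl[F(\mA\Phi)-F(\Phi)\bigr]\,Q(d\Phi).
\]
The bracket vanishes unless $|s(\Phi)|\le C+\ell(\mA)$. So the integral converges
absolutely, and $J$ is vaguely continuous along tight sequences. If $Q$ is a
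solution, $J(Q)$ does not depend on $F$, because two cutoffs differ by a function of
compact support in $X_E\setminus\{0\}$. Since $F(a\,\cdot)$ is again a cutoff,
telescoping gives
\begin{equation}\label{eq:flux}
\int\E\bigl[F(\mPi_n\Phi)-F(\Phi)\bigr]\,Q(d\Phi)=nJ(Q).
\end{equation}
We shall use the function $\phi(x)=\min(x^+,1)$ to build cutoffs.

\begin{lem}\label{lem:flux}
Let $Q$ be any admissible solution on $X_E$.
\begin{enumerate}[(a)]
\item $L^{-1}Q\{t\le s\le t+L\}\to J(Q)/\lambda$ as $L\to\infty$, uniformly in $t$.
\item Every shell has mass at most $CJ(Q)$, where $C$ depends only on $\mu$.
\item There is a finite measure $\beta\le Q$ such that
$Q\le\sum_{n\ge0}\mu^{*n}*\beta$ on $\{s>0\}$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Use \eqref{eq:flux} with $F=\phi((s-t)/L)$ and $L\ge1$. The difference
\[
L\bigl[F(\mPi_n\Phi)-F(\Phi)\bigr]
-\bigl[s(\mPi_n\Phi)-s(\Phi)\bigr]\mathbf 1\{t\le s(\Phi)\le t+L\}
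\]
is at most $L_n$ in modulus, and it vanishes unless $s(\Phi)$ is within $L_n$ of $t$
or $t+L$. Each of its two terms has $L^1(Q)$-norm at most $CL(1+L_n)$. So the
difference has $L^1(Q)$-norm at most $C(1+L_n)\min(1+L_n,L)$. For fixed $n$, the
expectation of this bound is $o(L)$. Hence
\[
nLJ(Q)=\int_{\{t\le s\le t+L\}}\E\bigl[s(\mPi_n\Phi)-s(\Phi)\bigr]\,Q(d\Phi)+o(L).
\]
Now take $n$ large and use Lemma \ref{lem:LLN}.

(b) Let $B$ be the shell at level $t$. It can be hit before time $n$ only if
$|s(\Phi)-t|\le1+L_n$. By \eqref{eq:hit},
\[
Q(B)=\frac1n\sum_{j<n}\mu^{*j}*Q(B)\le\frac{C_0}n\,\E\,Q\{|s-t|\le1+L_n\}.
\]
By (a), the right side tends to $2C_0\,\E\,\ell(\mA)\,J(Q)/\lambda$.

(c) Let $Q^+$ be the restriction of $Q$ to $\{s>0\}$, and let $\beta$ be the
restriction of $\mu*(Q-Q^+)$ to this set. The mass of $\beta$ is at most
$C(1+\E\,\ell(\mA))$. Iterating $Q^+\le\beta+\mu*Q^+$ gives
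$Q^+\le\sum_{i<j}\mu^{*i}*\beta+\mu^{*j}*Q^+$. By \eqref{eq:hit}, it remains to show
for each shell $B$ that
\[
\int\Prob(\mPi_j\Phi\in B\text{ for some }j<n)\,Q^+(d\Phi)=o(n).
\]
Put $c=1+\E\,\ell(\mA)$. By \eqref{eq:LLN}, the integrand tends to $0$ as
$s(\Phi)\to\infty$, uniformly in $n$. So the levels up to $cn$ contribute $o(n)$. The
higher levels contribute at most $C+C\,\E(L_n-cn)^+=o(n)$.
\end{proof}

We return to the maximal frame $(E,Q)$ of an extremal solution $m$. By Lemma
\ref{lem:kernel}, $Q$ is carried by the injective maps. By Lemma \ref{lem:flux}(b),
$J(Q)>0$.

\begin{lem}\label{lem:iso}
We have $\chi\equiv1$. The group $H$ is isotropic, and $H\cup\{0\}$ is closed in
$\End(E)$.
\end{lem}

\begin{proof}
If $F$ is a cutoff and $T\in H$, then $\Phi\mapsto F(\Phi T)$ is a cutoff. So
$J(QT)=J(Q)$, and $\chi(T)=1$. We claim that for every $\eps\in(0,1)$,
\begin{equation}\label{eq:dist}
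\|T\|\|T^{-1}\|\le\|T\|^\eps\qquad\text{for all $T\in H$ of sufficiently large norm.}
\end{equation}
Otherwise there are $T_i\in H$ and unit vectors $u_i$ with
$t_i=\log\|T_i\|\to\infty$ and $|T_iu_i|\le e^{(1-\eps)t_i}$. Let $\Omega$ be a
compact set of injective maps with $Q(\Omega)>0$. Every $\Phi'\in\Omega T_i$
satisfies
\[
|s(\Phi')-t_i|\le C\qquad\text{and}\qquad\log|\Phi'u_i|\le(1-\eps)t_i+C .
\]
Fix an injective $\Phi$. By \eqref{eq:LLN}, both $\|\mPi_n\Phi\|$ and
$|\mPi_n\Phi u_i|$ grow at rate $\lambda$, uniformly in $i$. So the probability that
$(\mPi_n\Phi)$ ever hits $\Omega T_i$ tends to $0$. The set $\Omega T_i$ is covered
by a bounded number of shells. By \eqref{eq:hit}, Lemma \ref{lem:flux}(c) and
dominated convergence, $Q(\Omega T_i)\to0$. But $Q(\Omega T_i)=Q(\Omega)$. This
proves \eqref{eq:dist}.

If $T\in H$ has an eigenvalue off the unit circle, apply \eqref{eq:dist} to high
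powers of $T$ or $T^{-1}$. It follows that all eigenvalues of $T$ have the same
modulus. Also by \eqref{eq:dist}, $|\det T|\to\infty$ as $\|T\|\to\infty$ in $H$.
Applying this to $T$ and $T^{-1}$ shows that $\rho$ is proper. Finally, if $T_i\in H$
converges to a singular map, then $\|T_i^{-1}\|\to\infty$, and \eqref{eq:dist} gives
$\|T_i\|\le\|T_i^{-1}\|^{\eps-1}\to0$.
\end{proof}

The semigroup $\Gamma$ has a second action on $Y$, given by
$(\Psi^a)_w=\Psi_{wa}$. The operators $\Psi\mapsto\Psi^{a^{\pm1}}$ have norms
$\|a^{\pm1}\|$, so this action has top exponent $\lambda$. Let $W_Y\subset Y$ be the
subspace that Proposition \ref{prop:FK} assigns to it.

\begin{lem}\label{lem:fast}
A limit point $R^\infty$ of $(R^{(n)})$ satisfies $R^\infty(Y\setminus W_Y)>0$.
\end{lem}

\begin{proof}
We compare the fluxes of the two actions. First use the cutoff $F=\phi(s)$ on $Y$.
Since $\|\hat\Phi\|=\|\Phi\|$,
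\[
J(R^{(n)})=\frac1n\int\E\bigl[F(\mPi_n\hat\Phi)-F(\hat\Phi)\bigr]\,Q(d\Phi)
\le\frac1n\,\E\,Q\{-\log^+\|\mPi_n\|\le s\le1\}.
\]
By Lemma \ref{lem:flux}(a), the right side tends to $J(Q)$. So
$J(R^\infty)\le J(Q)$.

Next let $F$ be any cutoff on $Y$. For invertible $g$, the function
$\Phi\mapsto F(g\hat\Phi)$ is a cutoff on $X_E$, and
$(g\hat\Phi)^a=g\,\widehat{a\Phi}$. By \eqref{eq:flux}, the identity
\begin{equation}\label{eq:rflux}
\int\E\bigl[F(\Psi^{\mPi_j})-F(\Psi)\bigr]\,R(d\Psi)=jJ(Q),\qquad j\ge1,
\end{equation}
holds for $R=R^{(n)}$. By tightness, it holds for $R=R^\infty$.

Suppose that $R^\infty$ is carried by $W_Y$. Let $\eta_j$ be the positive part of the
logarithm of the norm of $\Psi\mapsto\Psi^{\mPi_j}$ on $W_Y$. With $F=\phi(s/L)$,
equation \eqref{eq:rflux} gives
\[
jJ(Q)\le\E\bigl[\min(\eta_j/L,1)\,R^\infty\{-\eta_j\le s\le L\}\bigr].
\]
For $L\ge1$, the variable in brackets is at most $C\eta_j$. As $L\to\infty$, it tends
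to $\eta_jJ(R^\infty)/\lambda$. Hence $\E\eta_j\ge j\lambda$ for all $j$. This is
impossible, since $\lambda>0$ and the top exponent on $W_Y$ is less than $\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:CD}]
By Lemma \ref{lem:flux}(b), the admissible solutions with $J\le1$ form a compact
convex set. By the Krein--Milman theorem and \eqref{eq:cap}, it suffices to show that
every extremal solution $m$ is invariant under dilations.

Take a maximal frame for $m$. By Lemma \ref{lem:fast} and the Krein--Milman theorem,
some extreme point of $\cK$ is not carried by $W_Y$. Let $\theta$ be the map that
Proposition \ref{prop:ext} assigns to it. Then $(\Phi\theta(w))_w\notin W_Y$ for some
$\Phi$. So the norm of $w\mapsto\theta(w\mPi_n)$ grows a.s.\ at rate at least
$\lambda$. By Lemma \ref{lem:iso}, $H$ is isotropic and
$\theta(\Gamma)\subset H\cup\{0\}$. Corollary \ref{cor:alg} gives $\Rp I\subset H$.
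Since $\chi\equiv1$, the measure $Q$ is invariant under dilations, and so is $m$.
\end{proof}

\section{Proof of the Main Theorem}\label{sec:main}

\begin{proof}[Proof of Theorem \ref{thm:main} for $W=\{0\}$]
By \eqref{eq:hit}, the family $(U_t)$ is tight. Since
$U_t=\delta_{e^{-t}v}+\mu*U_t$, every limit point $m$ as $t\to\infty$ is an
admissible solution. For large $t$, telescoping gives
\[
J(U_t)=\lim_{n\to\infty}\E F(e^{-t}\mPi_nv)-F(e^{-t}v)=1,
\]
so $J(m)=1$. By Theorem \ref{thm:CD} and Lemma \ref{lem:flux}(a),
$m=\lambda^{-1}\nu\otimes ds$ for a probability measure $\nu$. Equation
\eqref{eq:CD} says that $\nu$ is stationary. The set $\{0\le s\le h\}$ has mass
$h/\lambda$ and null boundary, which gives \eqref{eq:blackwell}.
\end{proof}

Now let $W\ne\{0\}$ and $\E\,\ell(\mA)^2<\infty$. Write $\bar x$ for the class of $x$
in $\Rd/W$, and put
\[
\bar s(x)=\log|\bar x|,\qquad D(x)=s(x)-\bar s(x)\in[0,\infty].
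\]
In the quotient, every nonzero vector grows at rate $\lambda$. The quotient also
inherits $(N)$. Indeed, a dominant similarity factor of the quotient pulls back to
one of $\Gamma_0$, and a failure of (N1) or (N2) persists under this pullback. So the
case just proved and Lemma \ref{lem:LLN} apply to $\Rd/W$. We have to control the
time spent near $W$.

\begin{lem}\label{lem:exc}
There are a constant $D_0$ and a random variable $Z^*\ge1$ with
$\E(Z^*)^2<\infty$ such that, for all $t$, all $L\ge0$ and all intervals $B$ of
length $|B|$,
\begin{equation}\label{eq:exc}
U_t\bigl(\{s\in B\text{ or }\bar s\in B\}\cap\{D\ge L\}\bigr)
\le C\,\E\bigl[(|B|+Z^*)Z^*;\ Z^*\ge L-D_0\bigr].
\end{equation}
\end{lem}

\begin{proof}
By Lemma \ref{lem:LLN}, there is $b$ with
$\E\log\|\mPi_b|_W\|\le\E\,\bar s(\mPi_bx)-\bar s(x)-2$ for all $x\notin W$. Also
$|\mPi_bx|/|x|\le\|\mPi_b|_W\|+e^{-D(x)}\|\mPi_b\|$. By dominated convergence, there
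is $D_0\ge D(v)$ such that
\begin{equation}\label{eq:drift}
\E\,D(\mPi_bx)\le D(x)-1\qquad\text{if }D_0<D(x)<\infty .
\end{equation}
Start the chain at a point $x$ with $D(x)\le D_0$. Let $T$ be the first $j\ge1$ with
$D(\mPi_{bj}x)\le D_0$. Let $\eta_j$ be the sum of $1+2\ell(\mA_i)$ over the $j$-th
block of $b$ steps, and put $Z=\eta_1+\dots+\eta_T$. Then $Z$ bounds the duration of
this cycle, and also the variation of $s$, $\bar s$ and $D$ during it. By
\eqref{eq:drift}, $\E T\le C$ uniformly in $x$.

To bound the tail of $Z$, put $c=1/(2\E\eta_1)$ and
\[
X_j=D(\mPi_{bj}x)-D(\mPi_{b(j-1)}x)+c\eta_j .
\]
Then $|X_j|\le(1+c)\eta_j$, and $X_j$ has conditional mean at most $-1/2$ for
$2\le j\le T$. Let $u$ be large, $\gamma=6\log u/(cu)$ and $X_j'=\min(X_j,cu/12)$.
Since $e^z\le1+z+z^2e^{z^+}$, the conditional mean of $e^{\gamma X_j'}$ is at most
\[
1-\gamma/2+C\gamma^2u^{1/2}\le1\qquad(2\le j\le T).
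\]
If $Z>u$ and $(1+c)\eta_j\le cu/12$ for all $j\le T$, then
\[
\sum_{j=2}^TX_j'\ge cu-D_0-cu/12\ge cu/2 .
\]
By the supermartingale inequality, this has probability at most
$e^{-\gamma cu/2}=u^{-3}$. Together with Wald's identity, we get
\[
\Prob(Z>u)\le\E T\cdot\Prob\bigl((1+c)\eta_1>cu/12\bigr)+u^{-3}.
\]
So $Z$ is stochastically dominated, uniformly in $x$, by a square integrable
$Z^*\ge1$.

Now split the path $(e^{-t}\mPi_nv)$ into such cycles. A cycle that starts at $x$
contributes at most $Z$ points to the set in \eqref{eq:exc}. It contributes none
unless $Z\ge L-D_0$ and $Z\ge\dist(\bar s(x),B)-D_0$. By \eqref{eq:hit} in the
quotient, the expected number of cycles that start with $\bar s\in[l,l+1]$ is at most
$C_0$. Summing over $l\in\Z$ gives \eqref{eq:exc}.
\end{proof}

The last step lifts the solution from the quotient. For stationary probability
measures on projective space, such lifts are studied in \cite{AS1}.

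\begin{proof}[Proof of Theorem \ref{thm:main} for $W\ne\{0\}$]
By \eqref{eq:exc} with $L=0$, the shell masses of the $U_t$ are uniformly bounded.
Let $m=\lim U_{t_i}$ with $t_i\to\infty$. As before, $m$ solves \eqref{eq:CD}. It
satisfies \eqref{eq:exc} for open $B$, with $\{D>L\}$ in place of $\{D\ge L\}$.
Letting $L\to\infty$ shows that $m(W)=0$. It also shows that the image $\bar m$ of
$m$ on $\Rd/W$ is the limit of the images of the $U_{t_i}$. By the first case,
$\bar m=\lambda^{-1}\bar\nu\otimes ds$ for a probability measure $\bar\nu$.

Let $\iota:\Rd/W\to W^\perp$ be the linear section, and let $\iota\bar m$ be the
image of $\bar m$. The measures $m_n=\mu^{*n}*\iota\bar m$ are invariant under
dilations. We show that $m_n\to m$ vaguely on $\Rd\setminus W$. Let $f$ be Lipschitz,
with compact support in $\{|\bar s|\le c\}$. Then
\[
|m(f)-m_n(f)|\le\int\E\,|f(\mPi_nx)-f(\mPi_n\iota\bar x)|\,m(dx).
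\]
The integrand vanishes outside the set $\{|\bar s(\mPi_nx)|\le c\}$, whose
$m\otimes\Prob$-measure is $2c/\lambda$. Choose $\eps>0$ such that the top exponent
on $W$ is less than $\lambda-3\eps$. Remove from this set the part where
\[
|\bar s(\mPi_nx)-\bar s(x)-\lambda n|>\eps n\qquad\text{or}\qquad
\|\mPi_n|_W\|>e^{(\lambda-3\eps)n}.
\]
These conditions involve only the matrices and the direction of $\bar x$. By the
product form of $\bar m$, the removed part has measure $2c/\lambda$ times a
probability that tends to $0$.

On the remaining set, $|\bar s(x)|<Cn$. By \eqref{eq:exc}, the part of it where
$D(x)>\eps n$ has measure at most
\[
C\,\E\bigl[(n+Z^*)Z^*;\ Z^*\ge\eps n-D_0\bigr],
\]
which tends to $0$ because $\E(Z^*)^2<\infty$. On what is left, we have
$|x|\le e^{\eps n}e^{c-(\lambda-\eps)n}$. Since $x-\iota\bar x$ is the orthogonal
projection of $x$ onto $W$,
\[
|\mPi_nx-\mPi_n\iota\bar x|\le e^{(\lambda-3\eps)n}|x|\le e^{c-\eps n}.
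\]
Hence $m_n(f)\to m(f)$, and $m$ is invariant under dilations. Write
$m=\lambda^{-1}\nu\otimes ds$. Comparing with $\bar m$ shows that $\nu$ has mass one.
We conclude as in the first case.
\end{proof}

\section{Two Examples}\label{sec:ex}

In both examples, the matrices are upper triangular with positive diagonal. The
variable $x$ is exponential with mean one and independent of the other parameters,
and $\lambda=1$. We write $x_n,y_n,z_n$ for the sums of the parameters over the first
$n$ steps.

\begin{exa}[\textup{(N2)} cannot be dropped]\label{ex:log}
Let
\[
\mA=e^x\begin{pmatrix}1&x&y&xy-z\\0&1&0&y\\0&0&1&x\\0&0&0&1\end{pmatrix},
\qquad v=(0,0,0,1)^\top .
\]
Multiplying two such matrices adds their parameters, so
\[
\mPi_nv=e^{x_n}(x_ny_n-z_n,\ y_n,\ x_n,\ 1)^\top .
\]
Put $c_j=2^{8^j}$. For $j\ge1$, let $(y,z)=(c_j^3,c_j^4)$ with probability
$c_j^{-1/2}$, and call this a step of type $j$. Otherwise let $(y,z)=(0,0)$. Then
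$\E e^{\ell(\mA)/10}<\infty$, $W=\{0\}$, and (N1) holds. Condition (N2) fails,
because $xe^x$ is an entry of $\mA$.

Let $c=c_j$ and $j\to\infty$. With probability tending to one, the following
statements hold. No step of type greater than $j$ occurs among the first $2c$ steps.
Every $n$ with $x_n-c\in[-1,0]$ satisfies $|n-c|\le c^{2/3}$. For all such $n$, the
number of steps of type $j$ up to time $n$ is $(1+o(1))c^{1/2}$.

Steps of lower type contribute at most $2c^{3/2}$ to $y_n$ and to $z_n$. Hence
$y_n=(1+o(1))c^{7/2}$ and $z_n-cy_n=O(c^{5/2})$. With $t_j=c+\frac72\log c$ and
$u=x_n-c\in[-1,0]$, we get
\[
\log|\mPi_nv|=t_j+u+\tfrac12\log(1+u^2)+o(1).
\]
The function $u+\frac12\log(1+u^2)$ maps $[-1,0]$ into $[-0.66,0]$. The number of $n$
with $x_n-c\in[-1,0]$ is Poisson with mean one. Therefore
\[
\liminf_{j\to\infty}\sum_{n\ge0}
\Prob\bigl(\log|\mPi_nv|\in[t_j-0.7,\ t_j+0.1]\bigr)\ge1,
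\]
whereas \eqref{eq:blackwell} would give the limit $0.8$.
\end{exa}

\begin{exa}[the second moment]\label{ex:moment}
Let
\[
\mA=\begin{pmatrix}e^x&0&0\\0&1&y\\0&0&1\end{pmatrix},\qquad v=(1,0,1)^\top ,
\]
so that $\mPi_nv=(e^{x_n},y_n,1)^\top$. For $j\ge1$, let $y=e^{2^j}$ with probability
$4^{-j}$ (a step of type $j$), and let $y=0$ otherwise. Then $(N)$ holds,
$v\notin W$, and $\E\,\ell(\mA)^p<\infty$ for all $p<2$.

Let $t=2^j$. Consider the event that $x_{t/2}\le3t/4$, that one of the first $t/4$
steps has type $j$, and that no other step among the first $t/2$ has type at least
$j$. Its probability is $(1+o(1))/(4t)$. On this event,
$\log|\mPi_nv|=t+o(1)$ for all $t/4<n\le t/2$. So for every $h>0$, the expected
number of visits to $[t-h,t+h]$ is at least $1/16-o(1)$. For small $h$, this
contradicts \eqref{eq:blackwell}.
\end{exa}

\section{Unbounded Solutions and Nonnegative Matrices}\label{sec:deny}

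We finally prove Theorem \ref{thm:deny}, working in setting (F). Note that
Proposition \ref{prop:alg} uses no moment assumption.

\begin{proof}[Proof of Theorem \ref{thm:deny}]
\emph{Reduction to extremal solutions.} The functions
\[
q_j(x)=\mathbf 1\{|x|>1/j\}+\mu\{a:|ax|>1/j\}
\]
are lower semicontinuous and $m$-integrable. Choose continuous functions
$\omega_j>0$ that tend to infinity at $0$ and at $\infty$, such that
$f=\sum_j\omega_jq_j$ satisfies $m(f)\le1$. The solutions $m'$ with $m'(f)\le1$ form
a tight, vaguely closed, convex set, which is thus compact and metrizable. By
Choquet's theorem and \eqref{eq:cap}, $m$ is a mixture of extremal solutions.

So let $m$ be extremal, with maximal frame $(E,Q)$. It suffices to show that
$\Rp I\subset H$. Indeed, then $\chi(rI)=r^\alpha$ for some $\alpha$, so
$m=\nu\otimes e^{-\alpha s}ds$. Finiteness at infinity forces $\alpha>0$.

\emph{The group $H$.} Choose $c>0$ such that
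$\Omega=\{\Phi:|\Phi u|\ge c|u|\text{ for all }u\}$ has positive mass, and put
$q(r)=Q\{\|\Phi\|\ge r\}$. For $T\in H$,
\[
\chi(T)\,q(c\|T\|)\ge Q(\Omega)\qquad\text{and}\qquad\chi(T)\,q(c)\le q(c/\|T\|).
\]
The function $q$ is finite and tends to $0$ at infinity. So a subset of $H$ is
bounded in norm if and only if $\chi$ is bounded above on it, and $\chi(T)\to0$
implies $T\to0$. Hence $\chi:H\to\Rp$ is proper, and $H\cup\{0\}$ is closed. Every
map $\theta$ from Proposition \ref{prop:ext} therefore satisfies
$\theta(\Gamma)\subset H\cup\{0\}$. Such maps exist: since $R^{(n)}_I=Q$, we have
$R^{(n)}\{\|\Psi\|\ge c\}\ge q(c)$, and tightness gives $R^\infty\ne0$.

\emph{Case \textup{(a)}.} Fix such a map $\theta$. Replacing it by
$\theta(a\,\cdot)$ for a suitable $a\in\Gamma$, we may assume that $\theta(I)\ne0$.
By Proposition \ref{prop:alg}, it suffices to show that $\|T\|\|T^{-1}\|$ is bounded
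on $H$. This is clear if $H$ is compact. Otherwise choose $T_0\in H$ with
$\chi(T_0)>1$. Then $T_0^{-n}\to0$, and $H=\bigcup_{n\in\Z}T_0^nH_1$ for a compact
set $H_1\subset H$.

The algebra $\cA$ acts faithfully and irreducibly, so it is simple. Let $a,b$ run
through a basis of $\cA$ contained in $\Gamma$. For a nonzero linear form $y$ on $E$,
the map $y\theta$ is nonzero, so it vanishes on no nonzero ideal. By compactness,
\[
\max_{a,b}\|y\,\theta(awb)\|\asymp\|y\|\|w\|,\qquad w\in\cA,\ y\in E^* .
\]
For $w\in\Gamma$, let $n(w)$ be the largest $n$ such that some $\theta(awb)$ lies in
$T_0^nH_1$. The negative powers of $T_0$ are bounded, so
\[
\|yT_0^{n(w)}\|\asymp\|y\|\|w\|,\qquad w\in\Gamma,\ y\in E^* .
\]
If $|n(w)|$ is unbounded, then $\|T_0^n\|\|T_0^{-n}\|$ is bounded along an infinite
sequence of $n$. So $T_0$ is semisimple with eigenvalues of equal modulus, and we are
done.

If $|n(w)|$ is bounded, then $\|w\|\asymp1$ on $\Gamma$, and every element of
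$\Gamma$ has spectral radius one. By \cite{PV}, the nonsingular elements of an
irreducible semigroup with this property are orthogonal in a common basis. This gives
a similarity factor with $\xi=0$, which violates (N1), contrary to (a).

\emph{Case \textup{(b)}.} The closed convex cone
\[
E_+=\{u\in E:\Phi u\in[0,\infty)^d\text{ for $Q$-a.e. }\Phi\}
\]
is $H$-invariant. By the definition of a frame, it spans $E$ and contains no line.
Consider the closed set of $\Psi\in Y$ such that $\Psi_wE_+\subset[0,\infty)^d$ for
all nonnegative $w\in\cA$. It carries every $R^{(n)}$, and hence $R^\infty$. The
elements of $\cK$ carried by this set form a closed face, which contains a nonzero
extreme point. The corresponding $\theta$ satisfies $\theta(w)E_+\subset E_+$ for all
nonnegative $w\in\cA$.

As in \cite{K74,M}, the periods now come from Perron--Frobenius eigenvalues. Let
$a\in\Gamma$ be strictly positive, with Perron--Frobenius eigenvalue $r$, and let
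$n\ge1$. Every element of $\Gamma$ is dominated entrywise by a multiple of $a^n$.
Since $\theta\ne0$, it follows that $\theta(a^n)\ne0$, so $\theta(a^n)\in H$. The
matrices $r^{-n}a^n$ converge, and $r^{-n}a^n\ge\delta a$ entrywise for some
$\delta>0$. Hence the maps
\[
T_n=r^{-n}\theta(a)^{-1}\theta(a^n)
\]
converge, map $E_+$ onto itself, and satisfy $T_nu-\delta u\in E_+$ for $u\in E_+$.
Thus $T_n^{-1}u$ and $u-\delta T_n^{-1}u$ both lie in $E_+$. Since $E_+$ contains no
line and spans $E$, the sequence $(T_n^{-1})$ is bounded. Therefore
\[
\theta(a^n)^{-1}\theta(a^{n+1})=rT_n^{-1}T_{n+1}\to rI,
\]
and $rI\in H$. These numbers $r$ generate a dense subgroup of $\Rp$, so
$\Rp I\subset H$.
\end{proof}

\end{document}
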